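\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Sufficiency of randomized Markov controls]{The continuous criteria of vector discounted costs for which randomized Markov controls suffice in continuous-time Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider continuous-time Markov decision processes on a Borel state space with a bounded vector-valued cost rate. The transition rates may be unbounded, subject to a Lyapunov condition. From a given initial state, the controller minimizes a continuous functional of the law of the discounted cost vector. No monotonicity, convexity or differentiability is assumed. We prove that four properties of the functional are equivalent: randomized Markov controls give the same infimum as history-dependent controls in every model; some fixed number of memory states does so in every finite model; the optimal value is determined by the lower and upper risk-sensitive value functions; and every subgradient at a finitely supported law is a limit of exponential utilities. For monotone certainty equivalents of a scalar cost we list all such functionals. Besides the entropic criteria, the list contains a second family, whose members are not lower envelopes of functions of entropic criteria.
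\end{abstract}

\maketitle

\section{INTRODUCTION}
This paper asks for which cost criteria the controller of a discounted continuous-time Markov decision process (CTMDP) may forget the past. Two classes of such criteria are classical. The first consists of the functions of finitely many expected costs. For these, randomized Markov controls suffice because they reproduce the state-action marginals of any control; see \cite{DS} in discrete time and \cite{FMS} for non-explosive jump processes. The second consists of the risk-sensitive, or exponential, criteria; see [\cite{HM}, \cite{CS}] in discrete time and [\cite{GS}, \cite{GL}, \cite{GZ}, \cite{GP}] in continuous time. For mean-variance, conditional value-at-risk and general expected utility, one has to add the accumulated cost to the state [\cite{MT}, \cite{BO}, \cite{BR}].

In \cite{GP}, Golui and Pal treat the risk-sensitive discounted criterion on a Borel state space with unbounded rates. From a Hamilton-Jacobi-Bellman (HJB) equation in the risk parameter they obtain a Markov control that is optimal among all history-dependent controls. One would like to know how far this conclusion extends. The converse results that we know of concern dynamic programming. Kupper and Schachermayer \cite{KS} single out the entropic risk measures by time consistency. Marthe, Garivier and Vernade \cite{MGV} show that a continuous functional of a scalar return can be optimized by distributional backward induction only if it is equivalent to a linear or exponential utility. For related axiomatic work see [\cite{BG}, \cite{Ax}]. These theorems do not settle the question, because Markov controls can be optimal when there is no Bellman equation. An example is the entropic value-at-risk \cite{AJ}, which is an infimum over the risk parameter; see [\cite{HPG}, \cite{MBGV}].

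Here we answer the question for all continuous functionals $\rho$ of the joint law of $d$ discounted costs with bounded cost rates. The initial state is fixed, Markov controls are randomized as in \cite{GP}, and a class of controls is said to suffice if it gives the same infimum as all controls. Theorem \ref{main} states that Markov controls suffice in every model satisfying a Lyapunov condition if and only if $\rho$ is \emph{locally exponential}. This means that each subgradient of $\rho$ at a finitely supported law is a limit of functions $C_0+C_1e^{\theta\cdot z}$. In that case the optimal value is given by a formula in which the model enters only through its lower and upper risk-sensitive value functions. Otherwise these functions do not determine the value, and no fixed number of memory states suffices, even in finite models.

The class obtained is strictly larger than the lower envelopes of the classical criteria. It contains functionals built from Cram\'er's rate function, and functionals that are glued together locally (Section 7). For monotone certainty equivalents of one cost, Theorem \ref{scalar} describes it explicitly.

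The main difficulty is sufficiency. There is no HJB equation for $\rho$, the laws produced by Markov controls need not form a convex set, and each exponential moment of a given control is reproduced by a different Markov control. We first pass to a mixture of these Markov controls, and then repeat the operation until the components of the mixture merge.

Several ingredients come from elsewhere. Subgradients of $\rho$ are a nonsmooth form of Machina's local utilities \cite{Ma}. Lemma \ref{mvi} is the mean value inequality of Clarke and Ledyaev \cite{CL}. The controls in Lemma \ref{proj} are weighted versions of those in [\cite{DS}, \cite{FMS}]. Lemma \ref{radau} is a case of the Markov-Krein theorem \cite{KSt}. We include proofs of all three lemmas.

Section 2 contains the model and the definitions. In Section 3 we turn information on subgradients into a global comparison property. Section 4 gives the necessary conditions, and Section 5 constructs the Markov controls. The two characterization theorems are proved in Section 6, and Section 7 is devoted to examples.

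\section{The control problems}
A dimension $d\ge1$ and a discount rate $\alpha>0$ are fixed throughout. We write $|\cdot|$ for the Euclidean norm and $e_1,\dots,e_d$ for the standard basis of $\R^d$. A model
$$\mathbb M:=\{S,A,(A(x),x\in S),c,q,x_0\}$$
has the following elements.
\begin{itemize}
\item The state space $S$ and the action space $A$ are Borel spaces, and $x_0\in S$ is the initial state.
\item The set $\mathbb K:=\{(x,a):a\in A(x)\}$ of admissible pairs is Borel and contains the graph of a Borel map from $S$ to $A$.
\item The cost rate $c:\mathbb K\to\R^d$ is bounded and Borel.
\item The transition rate is $q(dy|x,a)=q^+(dy|x,a)-q_x(a)\delta_x(dy)$. Here $q^+$ is a finite nonnegative Borel kernel with $q^+(\{x\}|x,a)=0$, and $q_x(a):=q^+(S|x,a)$.
\end{itemize}
Every model is required to satisfy the next condition.

\begin{assumption}\label{lyap}
There are a Borel function $V:S\to[1,\infty)$ and constants $b_0,b_1>0$ such that, for all $(x,a)\in\mathbb K$,
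$$\int_SV(y)q(dy|x,a)\le b_0V(x),\qquad q_x(a)\le b_1V(x).$$
\end{assumption}
A model is \emph{finite} if $S$ and $A$ are finite. Assumption \ref{lyap} then holds with $V\equiv1$.

Let $\xi_t$ be the canonical jump process, with jump times $T_1<T_2<\cdots$ and its natural filtration; see [\cite{KR}, \cite{PZ}].

\begin{definition}
A \emph{control} is a predictable transition probability $\pi(da|\omega,t)$ concentrated on $A(\xi_{t-}(\omega))$. It is \emph{Markov} if it has the form $\pi(da|t,\xi_{t-})$ for a Borel kernel with $\pi(A(x)|t,x)=1$. We denote these classes by $\Pi$ and $\Pi^m$. A control \emph{has $k$ modes} if
$$\pi(da|\omega,t)=\pi^{\iota(\omega,t)}(da|t,\xi_{t-})$$
for some $\pi^1,\dots,\pi^k\in\Pi^m$ and some predictable process $\iota$ with values in $\{1,\dots,k\}$.
\end{definition}
Controls with $k$ modes include those run by an automaton with $k$ memory states and a clock.

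A control $\pi$ determines a probability measure $P^\pi$ under which $\xi_0=x_0$ and the jumps have compensator $\int_Aq^+(dy|\xi_{t-},a)\pi(da|\omega,t)\,dt$. It is known (see \cite{PZ} and \cite[Proposition 2.1]{GP}) that under Assumption \ref{lyap} the process does not explode and
\begin{equation}\label{EV}
E^\pi[V(\xi_t)]\le e^{b_0t}V(x_0),\qquad t\ge0,\ \pi\in\Pi.
\end{equation}
The discounted cost is $Z:=Z_\infty$, where
$$Z_t:=\int_0^te^{-\alpha s}\int_Ac(\xi_{s-},a)\pi(da|\omega,s)\,ds.$$
Its law under $P^\pi$ is denoted by $\mu^\pi$.

By a \emph{law} we mean a probability measure on $\R^d$ with compact support, and $\cP(B)$ is the set of laws carried by $B$. We write
$$\langle u,\mu\rangle:=\int u\,d\mu,\qquad M_\mu(\theta):=\int e^{\theta\cdot z}\mu(dz),\quad\theta\in\R^d.$$
For $\ell>0$, let $\sigma_\ell$ be the uniform law on the $2d$ points $\pm\ell e_j$.

\begin{definition}
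A \emph{criterion} is a real function $\rho$ on the set of laws that is weakly continuous on $\cP(B)$ for every compact $B$. Its \emph{value} in a model is $v(\rho):=\inf_{\pi\in\Pi}\rho(\mu^\pi)$. A class of controls \emph{suffices} for $\rho$ in that model if the infimum over the class equals $v(\rho)$.
\end{definition}
For compact $B$, a criterion is uniformly continuous on $\cP(B)$ for the Wasserstein distance $W_1$. We use this fact repeatedly.

The lower and upper \emph{risk-sensitive value functions} of a model are
\begin{equation}\label{phi}
\underline\varphi(\theta):=\inf_{\pi\in\Pi}E^\pi[e^{\theta\cdot Z}],\qquad
\overline\varphi(\theta):=\sup_{\pi\in\Pi}E^\pi[e^{\theta\cdot Z}],\qquad\theta\in\R^d.
\end{equation}
For $d=1$, $c\ge0$ and $0\le\theta\le1$, the first is the value function studied in \cite{GP}.

For a finite set $F\subset\R^d$ we regard $\cP(F)$ as a simplex in $\R^F$. Let $\cE(F)$ be the closure in $\R^F$ of the set of \emph{exponential functions}
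$$z\mapsto C_0+C_1e^{\theta\cdot z},\qquad C_0,C_1\in\R,\ \theta\in\R^d.$$
It contains the affine functions, and it is invariant under multiplication by real numbers and addition of constants.

\begin{definition}
Let $\mu$ be a law whose support is a finite set $F$. A function $U\in\R^F$ is a \emph{subgradient} of $\rho$ at $\mu$ if
$$\rho(\nu)\ge\rho(\mu)+\langle U,\nu-\mu\rangle-o(|\nu-\mu|)\qquad\text{as }\nu\to\mu\text{ in }\cP(F).$$
The criterion $\rho$ is \emph{locally exponential} if, for every such $F$ and $\mu$, all subgradients at $\mu$ belong to $\cE(F)$.
\end{definition}

The proofs pass through the following property.

\begin{definition}
Let $Y$ be a convex set of laws carried by a common compact set. We say that $Y$ \emph{surrounds} a law $\mu$ if for each $\theta\in\R^d$ there is $\nu\in Y$ with $M_\nu(\theta)=M_\mu(\theta)$. A criterion has \emph{property} (S) if
$$\inf_Y\rho\le\rho(\mu)\quad\text{whenever $Y$ surrounds }\mu.$$
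\end{definition}
By continuity, it is enough to check (S) for compact $Y$.

\section{From subgradients to property (S)}
In this section we show that (S) follows from information on subgradients. We begin with the mean value inequality of \cite{CL}, in the form that we need.

\begin{lemma}\label{mvi}
Let $\rho$ be a criterion, $F$ a finite set and $\mu\in\cP(F)$. Let $Y\subset\cP(F)$ be compact and convex, with $\min_Y\rho>\rho(\mu)$. Then $\rho$ has a subgradient $U$, at some law with support $F$, such that $\langle U,\nu-\mu\rangle>0$ for all $\nu\in Y$.
\end{lemma}

\begin{proof}
Mix $\mu$ and all elements of $Y$ with the same small proportion of the uniform law on $F$. This preserves the strict inequality and multiplies the differences $\nu-\mu$ by a positive constant. So we may assume that the convex hull of $Y\cup\{\mu\}$ is a compact subset of the relative interior of $\cP(F)$.

Put $2g:=\min_Y\rho-\rho(\mu)$. For $n\ge1$, let $(\lambda,t,w)$ minimize
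$$\rho(\lambda)+n|\lambda-\mu-w|^2-gt$$
over the compact set $\{\lambda\in\cP(F),\ 0\le t\le1,\ w\in t(Y-\mu)\}$. The choice $(\mu,0,0)$ shows that the minimum is at most $\rho(\mu)$. Hence $|\lambda-\mu-w|=O(n^{-1/2})$, and $\lambda$ has support $F$ for large $n$. Also $t<1$ for large $n$, because $t=1$ would give a value at least $\min_Y\rho-g-o(1)>\rho(\mu)$.

Fix such an $n$. Minimality in $\lambda$ shows that $U:=-2n(\lambda-\mu-w)$ is a subgradient at $\lambda$. If $\nu\in Y$ and $0<h<1-t$, then $w+h(\nu-\mu)\in(t+h)(Y-\mu)$ by convexity. Taking the right derivative at $h=0$ gives $\langle U,\nu-\mu\rangle\ge g$.
\end{proof}

By a \emph{grid} we mean a set $h\{-n,\dots,n\}^d$ with $h>0$ and $n\ge1$.

\begin{proposition}\label{locglob}
Let $\rho$ be a criterion. Suppose that every grid $G$ is contained in a finite set $F$ such that $U|_G\in\cE(G)$ for every subgradient $U$ at a law with support $F$. Then $\rho$ has property {\rm(S)}. In particular, every locally exponential criterion has property {\rm(S)}.
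\end{proposition}

\begin{proof}
Step 1. Let $G$ be a grid, and let a compact convex set $Y\subset\cP(G)$ surround $\mu\in\cP(G)$. The set of $u\in\R^G$ with $\min_{\nu\in Y}\langle u,\nu-\mu\rangle\le0$ is closed and contains the exponential functions. So it contains $\cE(G)$. Lemma \ref{mvi}, applied in $\cP(F)$, now shows that $\min_Y\rho\le\rho(\mu)$.

Step 2. Let $Y$ surround $\mu$, and choose an integer $R\ge1$ such that $[-R,R]^d$ carries $\mu$ and all elements of $Y$. For a large integer $n$, put
$$h:=1/n,\qquad\varepsilon:=2d^2h,\qquad\ell:=dR+1.$$
Let $\nu^h$ be the image of $\nu$ when each coordinate is rounded down to $h\mathbb Z$. Put $\mu_h:=(1-\varepsilon)\mu^h+\varepsilon\sigma_\ell$, and let $Y_h$ be the closure of the convex set
$$\{(1-\varepsilon)\nu^h+\varepsilon\sigma:\ \nu\in Y,\ \sigma\in\cP(\supp\sigma_\ell)\}.$$
All these laws are carried by the grid $h\mathbb Z^d\cap[-\ell,\ell]^d$.

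We claim that $Y_h$ surrounds $\mu_h$. Given $\theta$, put $\tau:=\max_j|\theta_j|$ and choose $\nu\in Y$ with $M_\nu(\theta)=M_\mu(\theta)$. Then
$$|M_{\nu^h}(\theta)-M_{\mu^h}(\theta)|\le2dh\tau e^{dR\tau}\le\frac\varepsilon d\sinh(\ell\tau),$$
because $\sinh(\ell\tau)\ge e^{dR\tau}\sinh\tau$. The number $M_{\sigma_\ell}(\theta)$ is the average of $2d$ numbers whose maximum is $e^{\ell\tau}$ and whose minimum is $e^{-\ell\tau}$. So it is at distance at least $d^{-1}\sinh(\ell\tau)$ from both. As $\sigma$ varies, $M_\sigma(\theta)$ takes all values between these extremes. Hence $\sigma$ can be chosen to cancel the rounding error, which proves the claim.

By Step 1, $\min_{Y_h}\rho\le\rho(\mu_h)$. Every element of $Y_h$ is within $W_1$-distance $O(h)$ of $Y$, and $\mu_h\to\mu$. Letting $n\to\infty$ gives $\inf_Y\rho\le\rho(\mu)$.
\end{proof}

\section{The necessary conditions}
In this section only finite models are used. We first show that a bound on the number of modes forces property (S).

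\begin{proposition}\label{modes}
Let $\rho$ be a criterion and $k\ge1$. If controls with $k$ modes suffice for $\rho$ in every finite model, then $\rho$ has property {\rm(S)}.
\end{proposition}

\begin{proof}
We verify the hypothesis of Proposition \ref{locglob}. Given $G=h\{-n,\dots,n\}^d$, put $h':=h/k!$ and
$$F_p:=h'\{-(k!\,n+p),\dots,k!\,n+p\}^d,\qquad F:=F_{2k}.$$
Let $U$ be a subgradient at a law $\mu$ with support $F$. Fix $j\in\{1,\dots,d\}$. For $0\le i\le k$ put $z_i:=ih'e_j$, and define $U_i(y):=U(z_i+y)$ for $y\in F_k$. Note that $G\subset F_0\subset z_i+F_k\subset F$. We claim that
\begin{equation}\label{claim}
\text{some $U_i$ is constant, or $U_{i'}=aU_i+b$ for some $i<i'$, $a>0$, $b\in\R$.}
\end{equation}
In Steps 1 and 2 we suppose that \eqref{claim} is false and obtain a contradiction.

Step 1. Subtract from $U_i$ its average over $F_k$, and normalize the result to a unit vector $w_i\in\R^{F_k}$. The vectors $w_0,\dots,w_k$ are distinct. Define laws on $F_k$ by
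$$\gamma_l(\{y\}):=\frac{1-w_l(y)}{\#F_k},\qquad0\le l\le k.$$
By the Cauchy-Schwarz inequality, $l\mapsto\langle U_i,\gamma_l\rangle$ has its unique minimum at $l=i$. For a map $f$ of $\{0,\dots,k\}$ into itself, put
$$\nu_f:=\frac1{k+1}\sum_{i=0}^k\delta_{z_i}*\gamma_{f(i)}\in\cP(F).$$
Let $Y$ be the convex hull of the $\nu_f$ for which $f$ takes at most $k$ values. Then $\min_{\nu\in Y}\langle U,\nu-\nu_{\rm id}\rangle>0$. Since $U$ is a subgradient and $\mu$ has support $F$, we can fix $\varepsilon\in(0,1)$ such that $\mu\ge\varepsilon\nu_{\rm id}$ and
\begin{equation}\label{gap}
\min_{\nu\in Y}\rho\bigl(\mu+\varepsilon(\nu-\nu_{\rm id})\bigr)>\rho(\mu).
\end{equation}

Step 2. For $N\ge1$, consider the following finite model. Every non-absorbing state is left at rate $N$, whatever the action.
\begin{itemize}
\item From $x_0$ the process goes, with probability $(\mu-\varepsilon\nu_{\rm id})(\{z\})$, to an absorbing state with cost rate $\alpha z$, $z\in F$. With probability $\varepsilon/(k+1)$ it enters corridor $i$, $0\le i\le k$.
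\item Corridor $i$ consists of $N$ states, visited in order, each with cost rate $\alpha z_i/(1-e^{-\alpha})$. All corridors lead to the same state $x^*$.
\item Only $x^*$ has more than one action. Action $l\in\{0,\dots,k\}$ leads, with probability $\gamma_l(\{y\})$, to an absorbing state with cost rate $\alpha e^\alpha y$, $y\in F_k$.
\end{itemize}
The cost rate is zero at $x_0$ and $x^*$. Put $Z^0:=z$ if the process is absorbed at the first jump, and $Z^0:=z_i+y$ otherwise. In these two cases, respectively,
$$Z=e^{-\alpha T_1}z,\qquad
Z=\frac{e^{-\alpha T_1}-e^{-\alpha T_{N+1}}}{1-e^{-\alpha}}\,z_i+e^{\alpha(1-T_{N+2})}y.$$
The holding times are independent exponential variables of rate $N$ under every control. So $Z$ is bounded uniformly in $N$, and $\sup_\pi E^\pi|Z-Z^0|\to0$ as $N\to\infty$.

Under the control that uses action $i$ after corridor $i$, the law of $Z^0$ is $\mu$.

Now take a control with $k$ modes, and condition on entering a corridor. The index $i$ is uniform and independent of $\mathbf T:=(T_1,\dots,T_{N+2})$. By predictability, the mode at time $T_{N+2}$ is a function $\iota(i,\mathbf T)$. Given $(i,\mathbf T)$, the law of $y$ is
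$$\sum_l\pi^{\iota(i,\mathbf T)}(\{l\}|T_{N+2},x^*)\,\gamma_l.$$
For fixed $\mathbf T$, draw $l_1,\dots,l_k$ independently, $l_p$ from $\pi^p(\cdot|T_{N+2},x^*)$, and put $f(i):=l_{\iota(i,\mathbf T)}$. This map takes at most $k$ values, and the law of $z_i+y$ given $\mathbf T$ is the expectation of $\nu_f$. Hence the unconditional law of $Z^0$ is $\mu+\varepsilon(\nu-\nu_{\rm id})$ for some $\nu\in Y$.

By \eqref{gap} and uniform continuity, controls with $k$ modes do not suffice when $N$ is large. This contradiction proves \eqref{claim}.

Step 3. If some $U_i$ is constant, then $U$ is constant on $G$ and we are done. Otherwise $U(y+(i'-i)h'e_j)=aU(y)+b$ for $y\in F_0$. We iterate this relation $k!/(i'-i)$ times. Doing so for each $j$, we find $a_j>0$ and $\beta_j\in\R$ such that
$$U(y+he_j)=a_jU(y)+\beta_j\qquad\text{whenever }y,\ y+he_j\in G.$$
Computing $U(he_j+he_{j'})$ in two ways gives $(a_j-1)\beta_{j'}=(a_{j'}-1)\beta_j$ for $j\ne j'$. If all $a_j$ equal $1$, then $U|_G$ is affine. If not, the maps $t\mapsto a_jt+\beta_j$ have a common fixed point $C_0$. Then $U(y)=C_0+C_1e^{\theta\cdot y}$ on $G$, with $\theta_j=h^{-1}\log a_j$. In all cases $U|_G\in\cE(G)$.
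\end{proof}

\begin{proposition}\label{samephi}
Suppose that a criterion $\rho$ is not locally exponential. Then there are two finite models with the same functions $\underline\varphi,\overline\varphi$ and different values $v(\rho)$.
\end{proposition}

\begin{proof}
Let $U\notin\cE(F)$ be a subgradient at a law $\mu$ with support $F$. Let $H\subset\R^F$ be the space of vectors with zero sum. We may assume that $U\in H$, and we put $w:=U/|U|$. Write $u^\perp$ for the component of $u\in H$ orthogonal to $w$. Since $\cE(F)$ is a closed cone that contains neither $w$ nor $-w$, there is $\delta>0$ such that $|u^\perp|\ge\delta|u|$ for all $u\in\cE(F)\cap H$.

Let $P$ be a polytope in $H\cap w^\perp$ that contains the ball of radius $1/\delta$ about the origin. Each nonzero $u\in\cE(F)\cap H$ is orthogonal to the vector
$$w-\langle u,w\rangle\,u^\perp/|u^\perp|^2\in w+P.$$
So for small $t>0$ the polytope $Y:=\mu+t(w+P)$ lies in $\cP(F)$ and surrounds $\mu$. Since $\langle U,\nu-\mu\rangle=t|U|$ on $Y$, we can fix $t$ so that also $\min_Y\rho>\rho(\mu)$. Let $\gamma_1,\dots,\gamma_p$ be the vertices of $Y$, and put $\gamma_0:=\mu$.

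In the model $\mathbb M_N$ the state $x_0$ has cost rate zero and actions $1,\dots,p$. Action $l$ leads, at rate $N\gamma_l(\{z\})$, to an absorbing state with cost rate $\alpha z$. The model $\mathbb M_N'$ has in addition the action $l=0$. In both models $Z=e^{-\alpha T_1}z$, and therefore
$$\underline\varphi(\theta)=\int_0^\infty Ne^{-Ns}\min_lM_{\gamma_l}(e^{-\alpha s}\theta)\,ds.$$
The same formula with a maximum gives $\overline\varphi$. Since $Y$ surrounds $\mu$, the extra action changes neither function.

In $\mathbb M_N$ the law of $z$ lies in $Y$ under every control, so the value is at least $\min_Y\rho-o(1)$ as $N\to\infty$. In $\mathbb M_N'$ the value is at most $\rho(\mu)+o(1)$. The two values differ for large $N$.
\end{proof}

\section{The construction of Markov controls}
In this section we fix a model and a number $r>0$ with $|c|\le\alpha r$, so that $|Z_t|\le r$. A \emph{mixture} $\Xi$ is a finite family of controls $\pi^i$ with probabilities $p_i$. One draws $i$ at time zero and then uses $\pi^i$. We write $P^\Xi$ and $E^\Xi$ for the resulting law of $(i,\omega)$ and its expectation, and $\mu^\Xi:=\sum_ip_i\mu^{\pi^i}$. For Markov controls put
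$$\dist(\pi,\pi'):=\sup_{t,x}\ \sup_{D\subset A\text{ Borel}}|\pi(D|t,x)-\pi'(D|t,x)|\le1.$$
If all $\pi^i$ are Markov, put $\diam\Xi:=\max_{i,i'}\dist(\pi^i,\pi^{i'})$.

\begin{lemma}\label{proj}
For every mixture $\Xi$ there are Markov controls $\pi_\theta$, $\theta\in\R^d$, with the following properties.
\begin{enumerate}[\rm(1)]
\item $E^{\pi_\theta}[e^{\theta\cdot Z}]=E^\Xi[e^{\theta\cdot Z}]$ for every $\theta$.
\item If $\Xi$ is a mixture of Markov controls and $|\theta|,|\theta'|\le\Theta$, then
$$\dist(\pi_\theta,\pi_{\theta'})\le(1-e^{-2r\Theta})\diam\Xi.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the probability measure $e^{-t}dt\,P^\Xi(di,d\omega)\,\pi^i(da|\omega,t)$. Let $\Gamma(di,dz,da|t,x)$ be a regular conditional distribution of $(i,Z_t,a)$ given $(t,\xi_{t-})=(t,x)$. After a change on a null set, it is concentrated on $\{|z|\le r,\ a\in A(x)\}$ for all $(t,x)$. If the $\pi^i$ are Markov, we take it of the form $\Gamma'(di,dz|t,x)\pi^i(da|t,x)$. Define
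\begin{equation}\label{pitheta}
\pi_\theta(D|t,x):=\frac{\int e^{\theta\cdot z}1_D(a)\,\Gamma(di,dz,da|t,x)}{\int e^{\theta\cdot z}\,\Gamma(di,dz,da|t,x)}.
\end{equation}

(1) Fix $\theta$ and put
\begin{gather*}
\lambda_t(dy|x):=\int_Aq^+(dy|x,a)\pi_\theta(da|t,x),\qquad\bar\lambda_t(x):=\lambda_t(S|x),\\
g_t(x):=e^{-\alpha t}\int_A\theta\cdot c(x,a)\,\pi_\theta(da|t,x),\qquad
m_t(D):=E^\Xi[e^{\theta\cdot Z_t}1_D(\xi_t)].
\end{gather*}
The bounded process $e^{\theta\cdot Z_t}1_D(\xi_t)$ is absolutely continuous between jumps. By \eqref{EV}, the expected number of jumps in a bounded interval is finite. We compensate the jumps and then condition on $(s,\xi_{s-})$. In view of \eqref{pitheta}, this gives
\begin{equation}\label{forward}
m_t(D)=1_D(x_0)+\int_0^t\!\int_S\bigl[\lambda_s(D|x)+(g_s(x)-\bar\lambda_s(x))1_D(x)\bigr]m_s(dx)\,ds.
\end{equation}
The measures $m_t'(D):=E^{\pi_\theta}[e^{\theta\cdot Z_t}1_D(\xi_t)]$ satisfy the same equation. We show that $\Delta_t:=m_t-m_t'$ vanishes.

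Write $\|\cdot\|$ for the total variation norm. By \eqref{EV},
$$J_t:=\int_0^t\!\int_S\bar\lambda_s\,d|\Delta_s|\,ds<\infty.$$
Put $\chi_s(dy):=\int_S\lambda_s(dy|x)\Delta_s(dx)+g_s(y)\Delta_s(dy)$. Then $\Delta_t=\int_0^t(\chi_s-\bar\lambda_s\Delta_s)\,ds$, and hence
\begin{equation}\label{duhamel}
\Delta_t(dy)=\int_0^te^{-\int_s^t\bar\lambda_u(y)du}\,\chi_s(dy)\,ds.
\end{equation}
Indeed, the right side solves the same linear equation by Fubini's theorem, and the solution is unique on each set $\{V\le n\}$, where $\bar\lambda$ is bounded. Since
$$e^{-\int_s^t\bar\lambda_u(y)du}+\int_s^t\bar\lambda_{t'}(y)\,e^{-\int_s^{t'}\bar\lambda_u(y)du}\,dt'=1,$$
we obtain from \eqref{duhamel} that
$$\|\Delta_t\|+J_t\le\int_0^t\|\chi_s\|\,ds\le J_t+\alpha r|\theta|\int_0^t\|\Delta_s\|\,ds.$$
Gronwall's lemma gives $\Delta_t=0$. Taking $D=S$ and letting $t\to\infty$ proves (1).

(2) In the Markov case \eqref{pitheta} reads $\pi_\theta(\cdot|t,x)=\sum_iw_i^\theta(t,x)\pi^i(\cdot|t,x)$, where $w^\theta(t,x)$ is a probability vector. If $|\theta|\le\Theta$, then $e^{-r\Theta}\le e^{\theta\cdot z}\le e^{r\Theta}$, so $w_i^\theta\ge e^{-2r\Theta}w_i^0$. Thus
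$$\pi_\theta=e^{-2r\Theta}\pi_0+(1-e^{-2r\Theta})\tilde\pi_\theta,$$
where $\tilde\pi_\theta(\cdot|t,x)$ is a convex combination of the $\pi^i(\cdot|t,x)$. Two such combinations are at distance at most $\diam\Xi$.
\end{proof}

\begin{lemma}\label{stab}
As $\delta\to0$, we have $W_1(\mu^\pi,\mu^{\pi'})\to0$ uniformly over Markov controls with $\dist(\pi,\pi')\le\delta$.
\end{lemma}

\begin{proof}
Couple the two processes as follows. From a common state $x$ they jump together at rate $\int_Aq^+(dy|x,a)(\pi\wedge\pi')(da|t,x)$, and each jumps alone at its remaining rate. After the first lone jump they move independently. Until then, lone jumps occur at total rate at most $2\delta b_1V(x)$. By \eqref{EV}, the probability of a lone jump before time $T$ is at most $2\delta b_1Te^{b_0T}V(x_0)$. If there is none, the two costs differ by at most $2r\delta+2re^{-\alpha T}$. Therefore
$$W_1(\mu^\pi,\mu^{\pi'})\le2r\bigl(\delta+e^{-\alpha T}+2\delta b_1Te^{b_0T}V(x_0)\bigr).$$
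Let $\delta\to0$ and then $T\to\infty$.
\end{proof}

We now iterate Lemma \ref{proj}. Its contraction is useful only for bounded $\theta$. To handle large $\theta$ we add to the law a small auxiliary mass, far from the support of $Z$, and let this mass vary.

\begin{thm}\label{markov}
Suppose that the criterion $\rho$ has property {\rm(S)}. Then, in every model and for every mixture $\Xi$,
$$\inf_{\pi\in\Pi^m}\rho(\mu^\pi)\le\rho(\mu^\Xi).$$
\end{thm}

\begin{proof}
Step 1. By Lemma \ref{proj}(1), the convex hull of the laws $\mu^{\pi_\theta}$ surrounds $\mu^\Xi$. By (S), it is enough to prove the theorem for a mixture $\Xi_0$ of Markov controls.

Step 2. Put $\ell:=4r\sqrt d$ and $\sigma:=\sigma_\ell$, so that $M_\sigma(\theta)\ge(2d)^{-1}e^{4r|\theta|}$. For a law $\nu$ and $s\in[0,1]$, write $\nu[s]:=(1-s)\nu+s\sigma$. For $\Theta>0$ put
$$\eta:=4de^{-3r\Theta},\qquad N:=\lceil\Theta e^{2r\Theta}\rceil,\qquad s_0:=N\eta.$$
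Then $s_0\to0$ as $\Theta\to\infty$. Take $\Theta$ so large that $s_0<1/2$. If $\nu,\nu'$ are carried by the ball of radius $r$ and $|\theta|>\Theta$, then
\begin{equation}\label{far}
\eta\bigl(M_\sigma(\theta)-M_\nu(\theta)\bigr)\ge(2-\eta)e^{r|\theta|}\ge|M_\nu(\theta)-M_{\nu'}(\theta)|.
\end{equation}

We construct mixtures $\Xi_n$ of Markov controls and numbers $s_n$, for $0\le n\le N$, such that
\begin{equation}\label{ind}
\begin{gathered}
\diam\Xi_n\le(1-e^{-2r\Theta})^n,\qquad|s_n-s_0|\le n\eta,\\
\rho(\mu^{\Xi_n}[s_n])\le\rho(\mu^{\Xi_0}[s_0])+n\eta.
\end{gathered}
\end{equation}
These conditions hold for $n=0$. Suppose that they hold for some $n<N$, so that $0\le s_n\pm\eta<1$. Apply Lemma \ref{proj} to $\Xi_n$, and write $\mu:=\mu^{\Xi_n}$ and $\nu_\theta:=\mu^{\pi_\theta}$. Let $Y$ be the convex hull of the laws
$$\nu_\theta[s_n]\quad(|\theta|\le\Theta),\qquad\nu_0[s_n+\eta],\qquad\nu_0[s_n-\eta].$$
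Then $Y$ surrounds $\mu[s_n]$. For $|\theta|\le\Theta$ this follows from Lemma \ref{proj}(1). For $|\theta|>\Theta$ we have
$$M_{\nu_0[s_n\pm\eta]}(\theta)-M_{\mu[s_n]}(\theta)
=(1-s_n)\bigl(M_{\nu_0}(\theta)-M_\mu(\theta)\bigr)\pm\eta\bigl(M_\sigma(\theta)-M_{\nu_0}(\theta)\bigr).$$
By \eqref{far}, one of these two numbers is nonnegative and the other is nonpositive. So some convex combination of $\nu_0[s_n+\eta]$ and $\nu_0[s_n-\eta]$ has the required exponential moment.

By (S), the set $Y$ contains a law at which $\rho$ is at most $\rho(\mu[s_n])+\eta$. Like every element of $Y$, this law has the form $\mu^{\Xi_{n+1}}[s_{n+1}]$, where $|s_{n+1}-s_n|\le\eta$ and $\Xi_{n+1}$ is a mixture of finitely many $\pi_\theta$ with $|\theta|\le\Theta$. Together with Lemma \ref{proj}(2), this proves \eqref{ind} for $n+1$.

Step 3. Let $\pi$ be any component of $\Xi_N$. We have $\diam\Xi_N\le e^{-\Theta}$ and $s_N\le2s_0$. By Lemma \ref{stab}, as $\Theta\to\infty$,
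$$W_1\bigl(\mu^\pi,\mu^{\Xi_N}[s_N]\bigr)\to0,\qquad W_1\bigl(\mu^{\Xi_0}[s_0],\mu^{\Xi_0}\bigr)\to0.$$
All these laws are carried by the ball of radius $\ell$, which does not depend on $\Theta$. Hence \eqref{ind} gives $\rho(\mu^\pi)\le\rho(\mu^{\Xi_0})+o(1)$.
\end{proof}

\section{The characterization of the criteria}
We can now state the main result.

\begin{thm}\label{main}
Let $\rho$ be a real function on the compactly supported laws on $\R^d$, weakly continuous on $\cP(B)$ for every compact $B$. The following are equivalent.
\begin{enumerate}[\rm(a)]
\item Markov controls suffice for $\rho$ in every model with bounded cost rate that satisfies Assumption \ref{lyap}.
\item There is $k\ge1$ such that controls with $k$ modes suffice for $\rho$ in every finite model.
\item Any two finite models with the same risk-sensitive value functions \eqref{phi} have the same value $v(\rho)$.
\item $\rho$ is locally exponential.
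\item $\rho$ has property {\rm(S)}.
\end{enumerate}
If these conditions hold, then in every model as in {\rm(a)},
\begin{equation}\label{value}
v(\rho)=\min\bigl\{\rho(\mu):\ \mu\text{ is a law with }\underline\varphi\le M_\mu\le\overline\varphi\text{ on }\R^d\bigr\}.
\end{equation}
\end{thm}

\begin{proof}
Condition (a) implies (b) with $k=1$. Proposition \ref{modes} shows that (b) implies (e), and Theorem \ref{markov} that (e) implies (a). Proposition \ref{samephi} shows that (c) implies (d), and Proposition \ref{locglob} that (d) implies (e). It remains to deduce \eqref{value}, and hence (c), from (e).

Let $Y$ be the closed convex hull of $\{\mu^\pi:\pi\in\Pi\}$. It is compact, and $\min_Y\rho=v(\rho)$ by Theorem \ref{markov}. Every element of $Y$ satisfies the constraint in \eqref{value}. Conversely, a law $\mu$ that satisfies the constraint is surrounded by $Y$, so $\rho(\mu)\ge\min_Y\rho$.
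\end{proof}

\begin{remark}
The theorem does not assert that an optimal control exists in a general model. In a finite model it does exist. There \eqref{forward} is a finite linear system whose coefficients are affine in the Markov control. So $\pi\mapsto\mu^\pi$ is continuous on $\Pi^m$ for the weak$^*$ topology of $L^\infty$, in which $\Pi^m$ is compact. Thus a locally exponential criterion has an optimal Markov control in every finite model.
\end{remark}

\begin{remark}
Suppose that a locally exponential criterion extends to a $W_1$-continuous function on the probability measures with finite first moment. Then (a) also holds for cost rates with the logarithmic growth $|c|\le C(1+\log V)$ considered in \cite{GP}. Indeed, let $Z^{(n)}$ be the cost obtained by truncating $c$ radially at level $n$. Jensen's inequality and \eqref{EV} give
$$\sup_{\pi\in\Pi}E^\pi|Z-Z^{(n)}|\le C\int_0^\infty e^{-\alpha t}\log\bigl(1+e^{1-n/C+b_0t}V(x_0)\bigr)\,dt\longrightarrow0.$$
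So the distributions of $Z$ and of all $Z^{(n)}$, under all controls, lie in one $W_1$-compact set. On this set $\rho$ is uniformly continuous, and (a) passes to the limit.
\end{remark}

We next make condition (d) explicit for monotone criteria of one cost. For the rest of this section $d=1$. Put
$$K_\theta(\mu):=\frac1\theta\log M_\mu(\theta)\quad(\theta\ne0),\qquad K_0(\mu):=\int z\,\mu(dz),$$
$$L_\kappa(\mu):=\sup_{s>0}\Bigl[K_{-s}(\mu)-\frac\kappa s\Bigr]\quad(\kappa>0).$$
The function $\theta\mapsto K_\theta(\mu)$ is continuous and nondecreasing, with limits $\min\supp\mu$ and $\max\supp\mu$. The functional $L_\kappa$ is the mirror image of the entropic value-at-risk: it is the least mean of a law whose relative entropy with respect to $\mu$ is at most $\kappa$ \cite{AJ}. Let
$$\mathcal Q:=\{K_\theta:\theta\ge0\}\cup\{L_\kappa:\kappa>0\}.$$
Write $\mu\preceq\nu$ if $K_\theta(\mu)\le K_\theta(\nu)$ for all $\theta\in\R$. For $R\ge r>0$, let $\mathcal B_{r,R}$ be the compact set of laws $(1-\varepsilon)\delta_a+\varepsilon\delta_R$ with $a\in[-r,R]$ and $\varepsilon\in[0,1]$.

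\begin{lemma}\label{radau}
For $\nu\in\cP([-r,R])$ and $\theta\ne0$ there is $\beta\in\mathcal B_{r,R}$ with $\nu\preceq\beta$ and $M_\beta(\theta)=M_\nu(\theta)$.
\end{lemma}

\begin{proof}
We may assume that $\nu\ne\delta_R$. For each $a\in[-r,K_\theta(\nu)]$ there is a unique $\varepsilon\in[0,1]$, depending continuously on $a$, such that $\beta=(1-\varepsilon)\delta_a+\varepsilon\delta_R$ satisfies $M_\beta(\theta)=M_\nu(\theta)$. Put $D(z):=\beta((z,\infty))-\nu((z,\infty))$. Then
$$\frac{M_\beta(t)-M_\nu(t)}t=\int_{-r}^Re^{tz}D(z)\,dz\qquad(t\ne0),$$
and the integral vanishes at $t=\theta$. The function $D$ is nonnegative on $[-r,a)$ and nondecreasing on $[a,R)$. So there is $a'\in[a,R]$ with $D\le0$ on $(a,a')$ and $D\ge0$ on $(a',R)$.

For $a=-r$ the sign pattern of $D$ is $(-,+)$, whence $\int ze^{\theta z}D\,dz\ge0$. For $a=K_\theta(\nu)$ we have $\varepsilon=0$, the pattern is $(+,-)$, and this integral is at most $0$. Choose $a$ for which it vanishes. Then $e^{\theta z}D$ is orthogonal to the affine functions.

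Subtract from the convex function $e^{(t-\theta)z}$ its secant through $a$ and $a'$, or its tangent if $a=a'$. The product of the difference with $D$ is nonnegative. Hence $\int e^{tz}D\,dz\ge0$ for all $t$, which means that $\nu\preceq\beta$.
\end{proof}

\begin{thm}\label{scalar}
Let $d=1$. Let $\rho$ be a criterion that is nondecreasing for the usual stochastic order and satisfies $\rho(\delta_z)=z$ for all $z$. Then the conditions of Theorem \ref{main} hold if and only if
\begin{equation}\label{env}
\rho(\mu)=\inf_{Q\in\mathcal Q}g_Q\bigl(Q(\mu)\bigr)\qquad\text{for all laws }\mu,
\end{equation}
for some nondecreasing functions $g_Q:\R\to(-\infty,\infty]$.
\end{thm}

\begin{proof}
Assume \eqref{env}, and let a compact convex set $Y$ surround $\mu$. To prove (S), it is enough to find for each $Q\in\mathcal Q$ a law $\nu\in Y$ with $Q(\nu)\le Q(\mu)$. For $K_\theta$ with $\theta>0$ this is immediate. For $K_0$ it follows by letting $\theta\to0$ and using compactness. The function $-t\log M_\nu(-1/t)-\kappa t$ is continuous, convex in $\nu\in Y$ and concave in $t>0$. So the minimax theorem \cite{Si} gives
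$$\min_{\nu\in Y}L_\kappa(\nu)=\sup_{s>0}\min_{\nu\in Y}\Bigl[K_{-s}(\nu)-\frac\kappa s\Bigr]\le L_\kappa(\mu).$$

Conversely, assume (S). We proceed in four steps.

Step 1. The criterion $\rho$ is nondecreasing for $\preceq$. Indeed, let $\mu\preceq\nu$, and let $R$ lie above both supports. The segment from $\mu$ to $\delta_R$ surrounds $\nu$, and its elements are stochastically larger than $\mu$. Hence $\rho(\mu)\le\rho(\nu)$.

Step 2. Let $\mu\in\cP([-r,r])$ and $R\ge r$. We show that there is $\beta_R\in\mathcal B_{r,R}$ with $\mu\preceq\beta_R$ and $\rho(\beta_R)\le\rho(\mu)$.

The functional $\Phi(\nu):=\int_1^2M_\nu(\theta)\,d\theta$ is affine, continuous and strictly increasing for $\preceq$. Let $\nu$ maximize it over the compact set
$$\{\nu\in\cP([-r,R]):\ \mu\preceq\nu,\ \rho(\nu)\le\rho(\mu)\}.$$
Let $Y$ be the closed convex hull of the compact set $\mathcal C:=\{\beta\in\mathcal B_{r,R}:\nu\preceq\beta\}$. By Lemma \ref{radau}, $Y$ surrounds $\nu$. So $Y$ contains a law $\nu'$ with $\rho(\nu')\le\rho(\nu)$. Since $\nu\preceq\nu'$, maximality gives $\Phi(\nu')\le\Phi(\nu)$. Hence $\Phi(\beta)\le\Phi(\nu)$ for some $\beta\in\mathcal C$. This forces $\beta=\nu$, and we take $\beta_R:=\nu$.

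Step 3. Suppose in addition that $\rho(\mu)<\max\supp\mu$. We show that there is $Q\in\mathcal Q$ such that, for all laws $\nu$,
\begin{equation}\label{support}
Q(\nu)<Q(\mu)\quad\Longrightarrow\quad\rho(\nu)\le\rho(\mu).
\end{equation}
Write $\beta_R=(1-\varepsilon_R)\delta_{a_R}+\varepsilon_R\delta_R$. Then $-r\le a_R\le\rho(\beta_R)\le\rho(\mu)$. Along some sequence $R\to\infty$ we have
$$a_R\to a\le\rho(\mu),\qquad\varepsilon_R\to\varepsilon,\qquad R^{-1}\log(1/\varepsilon_R)\to\theta^*\in[0,\infty].$$
Here $\varepsilon<1$, since otherwise $\rho(\mu)\ge\rho((1-\varepsilon_R)\delta_{-r}+\varepsilon_R\delta_z)\to z$ for every $z$. By Steps 1 and 2, it is enough to find $Q$ such that $Q(\mu)\le a$, and such that $Q(\nu)<a$ implies $\nu\preceq\beta_R$ for large $R$ in the sequence.

Case 1: $\varepsilon=0$. For nonzero $\theta<\theta^*$ we have $K_\theta(\mu)\le K_\theta(\beta_R)\to a$. Since $a<\max\supp\mu$, it follows that $\theta^*<\infty$ and $K_{\theta^*}(\mu)\le a$. Take $Q:=K_{\theta^*}$. If $Q(\nu)<a$, choose $\theta_1>\theta^*$ with $K_{\theta_1}(\nu)<a$. For large $R$,
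$$K_{\theta_1}(\nu)\le a_R,\qquad K_{\theta_1}(\beta_R)\ge R+\theta_1^{-1}\log\varepsilon_R\ge\max\supp\nu.$$
The first inequality gives $K_\theta(\nu)\le K_\theta(\beta_R)$ for $\theta\le\theta_1$, and the second gives it for $\theta\ge\theta_1$.

Case 2: $0<\varepsilon<1$. Put $\kappa:=-\log(1-\varepsilon)$ and $Q:=L_\kappa$. For each $s_0>0$,
$$K_{-s}(\beta_R)=a_R-\frac1s\log\bigl(1-\varepsilon_R+\varepsilon_Re^{-s(R-a_R)}\bigr)\longrightarrow a+\frac\kappa s$$
uniformly in $s\ge s_0$. Hence $L_\kappa(\mu)\le a$. If $L_\kappa(\nu)<a$, choose $s_0$ with $a+\kappa/s_0>\max\supp\nu$. For large $R$ and all $s\ge s_0$ we then have
$$K_{-s}(\nu)\le L_\kappa(\nu)+\kappa/s\le K_{-s}(\beta_R).$$
For large $R$ and all $\theta\ge-s_0$ we have $K_\theta(\beta_R)\ge K_{-s_0}(\beta_R)\ge\max\supp\nu$. So $\nu\preceq\beta_R$, and \eqref{support} is proved.

Step 4. Translating $\nu$ slightly to the left and using continuity, we see that \eqref{support} remains true when $Q(\nu)\le Q(\mu)$. Put $g_Q(t):=\sup\{\rho(\nu):Q(\nu)\le t\}$, and let $\tilde\rho$ be the right side of \eqref{env}. Then $\tilde\rho\ge\rho$, with equality at every $\mu$ such that $\rho(\mu)<\max\supp\mu$.

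For any $\mu\in\cP([-r,r])$, the law $\mu_\eta:=(1-\eta)\mu+\eta\delta_{r+1}$ is of this kind when $\eta>0$ is small. Since $\tilde\rho$ is monotone, $\tilde\rho(\mu)\le\tilde\rho(\mu_\eta)=\rho(\mu_\eta)\to\rho(\mu)$. This proves \eqref{env}.
\end{proof}

\section{Applications and examples}
For a differentiable criterion, Theorem \ref{main} reduces to a test on the derivative.

\begin{proposition}\label{smooth}
Let $\rho$ be a criterion such that, for all laws $\mu$ and $\nu$,
$$\rho(\nu)-\rho(\mu)=\int_0^1\bigl\langle U(\mu+t(\nu-\mu),\cdot),\nu-\mu\bigr\rangle\,dt,$$
where $U$ is continuous on $\cP(B)\times B$ for every compact $B$. Then the conditions of Theorem \ref{main} hold if and only if, for each $\mu$, the function $U(\mu,\cdot)$ is exponential or affine.
\end{proposition}

\begin{proof}
At a law $\mu$ with finite support $F$, the only subgradient is $U(\mu,\cdot)|_F$, up to a constant. This proves sufficiency.

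Conversely, let $\rho$ be locally exponential, and put $u:=U(\mu,\cdot)-U(\mu,0)$. We can approximate $\mu$ by finitely supported laws whose supports contain a given finite set $F$. So $u|_F\in\cE(F)$ for every $F$. Hence $u$ inherits from the exponential functions the identity
$$[u(z+y)-u(z)]\,u(y_0)=[u(z+y_0)-u(z)]\,u(y).$$
If $u(y_0)\ne0$ for some $y_0$, we obtain the classical functional equation $u(z+y)=u(z)+a(z)u(y)$, with $a$ continuous and $a(0)=1$ (see \cite{Ac}). Expanding $u(z+z'+y_0)$ in two ways gives $a(z+z')=a(z)a(z')$, so $a(z)=e^{\theta\cdot z}$. If $\theta=0$, then $u$ is linear. Otherwise, exchanging $y$ and $z$ shows that $u$ is a multiple of $a-1$.
\end{proof}

\begin{example}
Let $\theta_1,\theta_2\in\R^d$ be distinct and nonzero, let $f\in C^1(\R^2)$, and put $\rho(\mu):=f(M_\mu(\theta_1),M_\mu(\theta_2))$. Proposition \ref{smooth} shows that Markov controls suffice in every model if and only if $\partial_1f\cdot\partial_2f=0$ at every attainable pair of moments. For $d=1$, the mean plus a nonzero multiple of the variance has a quadratic derivative. So no fixed number of modes suffices for it in all finite models.
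\end{example}

\begin{example}
The second family in Theorem \ref{scalar} cannot be omitted. Restricting the supremum in $L_\kappa$ to $s\le s_1$ changes it by at most $\kappa/s_1$, and the restricted supremum is continuous. So $L_\kappa$ is a criterion, and Markov controls suffice for it by Theorem \ref{scalar}.

However, $L_\kappa$ is not an infimum of functions $g(K_\theta)$, $\theta\in\R$, even with arbitrary $g$. Suppose that $g(K_\theta)\ge L_\kappa$. If $\theta\ge0$, Dirac laws show that $g(t)\ge t$, so $g(K_\theta)\ge K_0$. If $\theta<0$, consider
$$\nu_R:=e^{-2\kappa}\delta_{a_R}+(1-e^{-2\kappa})\delta_R,$$
where $a_R$ is chosen so that $K_\theta(\nu_R)$ has a prescribed value. As $R\to\infty$, $a_R$ has a finite limit $a$, and $K_{-s}(\nu_R)\to a+2\kappa/s$ for each $s>0$. Hence $L_\kappa(\nu_R)\to\infty$, and so $g\equiv\infty$. Thus every such infimum above $L_\kappa$ is at least $K_0$, whereas $L_\kappa(\mu)<K_0(\mu)$ unless $\mu$ is a Dirac law.
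\end{example}

\begin{example}
Let $I_\mu(m):=\sup_\theta[\theta\cdot m-\log M_\mu(\theta)]$ be Cram\'er's rate function. For a continuous function $\psi:\R^d\to\R$, put
$$\rho_\psi(\mu):=\inf_{m\in\R^d}[\psi(m)+I_\mu(m)].$$
By the theorems of Cram\'er and Varadhan \cite{DZ}, this is the limit of $-n^{-1}\log E[e^{-n\psi(\bar Z_n)}]$, where $\bar Z_n$ is the average cost of $n$ independent systems run under the same control.

If $\psi$ has Lipschitz constant $C$, then convex duality gives
$$\rho_\psi(\mu)=\inf_m\max_{|\theta|\le C}[\psi(m)+\theta\cdot m-\log M_\mu(\theta)],$$
which is continuous in $\mu$. For laws carried by a closed ball, only the values of $\psi$ on that ball matter. So uniform approximation shows that $\rho_\psi$ is a criterion for every continuous $\psi$. If a compact convex set $Y$ surrounds $\mu$, the minimax theorem gives
$$\min_{\nu\in Y}I_\nu(m)=\sup_\theta\min_{\nu\in Y}[\theta\cdot m-\log M_\nu(\theta)]\le I_\mu(m).$$
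Hence $\rho_\psi$ has property (S). Markov controls suffice for it, and its value is given by \eqref{value}.
\end{example}

\begin{example}
For $d=2$, exponential moments and rate functions no longer generate all examples, even among monotone criteria. Let $(m_1,m_2)$ be the mean of $\mu$, and put
$$J:=1+\tfrac12\log M_\mu(1,1),\qquad\rho:=\max\{m_2,\min\{m_1,J\}\}.$$
Near a law with $J>m_1$ we have $\rho=\max\{m_1,m_2\}$, whose subgradients are affine. If $J\le m_1$, Jensen's inequality $J\ge1+(m_1+m_2)/2$ gives $J\ge m_2+2$. So near such a law $\rho=\min\{m_1,J\}$, and a subgradient of this minimum is a subgradient of $m_1$ or of $J$. Thus $\rho$ is locally exponential, and Markov controls suffice for it.

On the other hand, $\rho$ is not an infimum of functions each of which depends only on one number $M_\mu(\theta)$ or one number $I_\mu(m)$. To see this, take $\mu:=\delta_{(2,-4)}$, for which $\rho(\mu)=0$. The function $z\mapsto\rho(\delta_z)$ is unbounded above on every line through $(2,-4)$. So each $M_\mu(\theta)$ is shared by Dirac laws with arbitrarily large $\rho$. The same holds for $I_\mu(m)=\infty$ when $m\ne(2,-4)$. Finally, $I_\nu(2,-4)=0$ for every law $\nu$ with mean $(2,-4)$, and such a law has $\rho(\nu)=2$ once $J\ge2$. Hence every function of the stated kind that lies above $\rho$ is at least $2$ at $\mu$.
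\end{example}

\end{document}
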